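# Coupled Constant Stepsizes Beat Polyak–Ruppert Averaging in Unbiased Markovian LSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson–Romberg extrapolation runs linear stochastic approximation (LSA) with several constant stepsizes on one Markovian data stream and weights the runs to cancel bias. Huo, Chen and Xie identified settings, such as realizable TD learning with a semi-simulator, in which there is no bias to cancel. We ask what the runs can achieve there if the weights are chosen to minimize variance. Generically, the variance falls strictly below the Polyak–Ruppert variance, and we determine the order of the gain. Uniformly in the number and spacing of the stepsizes, it is $\min\{1,(\sum_m\alpha_m^p)^{1/p}\}$, up to a loss of the order of the smallest stepsize. Here $p=\pi/(\pi-2\vartheta)$, and $\vartheta$ is the largest angle between an eigenvalue of the mean matrix and the negative real axis. For almost every realizable TD problem, two runs give an improvement in every direction in which optimally weighted TD does. The improvement factor can be arbitrarily large. A regression on batch means finds the weights and yields asymptotically exact confidence intervals.

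## 1 Introduction

Linear stochastic approximation (LSA) solves a linear system from a stream of noisy observations. It includes least-squares SGD and temporal difference (TD) learning. With diminishing stepsizes and iterate averaging, its error is asymptotically normal with the Polyak–Ruppert (PR) covariance [PJ92]. This covariance is the usual benchmark, and analyses of constant stepsizes aim to come close to it.

Huo, Chen and Xie [HCX23] proposed an inference procedure for constant-stepsize LSA with Markovian data. It feeds the same data to $M$ runs, combines them with Richardson–Romberg (RR) weights, and builds confidence intervals (CIs) from batch means. They compared geometric and equidistant stepsize schedules. They also exhibited Markovian problems in which every run is unbiased, so that extrapolation is unnecessary.

In those problems, any weights that sum to one give an unbiased estimator. This raises a question: *how small can the variance be made by choosing the weights, and which stepsizes should be used?*

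We show that the variance generically drops below the PR variance, by an amount governed by an $\ell^p$ norm of the stepsizes (Theorem 5.1). A geometric schedule starting at $\alpha$ gains order $\alpha$, however long it is. An equidistant schedule in $[\alpha/2,\alpha]$ gains order $\min\{1,\alpha M^{1/p}\}$. All schedules with diverging $\ell^p$ norm reach the same limiting variance (Theorem 5.4). For realizable TD we identify the directions that improve (Theorem 5.5). We also give a four-state problem in which the runs are nearly efficient while PR averaging loses an arbitrarily large factor (Proposition 5.6). The estimator uses only batch means of the unmodified iterates.

### 1.1 Related Work

The PR covariance is optimal when only the steady-state equation is known; see [PJ92], and [MPWB21] for Markovian data. Sharp analyses of RR extrapolation obtain it as the leading error term, for SGD in [SBD+24] and for Markovian LSA in [LNS25]. The covariance of a single averaged run is expanded around it to first order in the stepsize in [LKM23]. A joint functional central limit theorem (CLT) for coupled runs is proved in [ZZS26], where the stepsizes and weights are not optimized. To our knowledge, the minimal variance of such combinations has not been determined before.

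Our results are consistent with the optimality of PR averaging, because the zero-bias condition of [HCX22] is a conditional moment restriction and therefore carries extra information. The efficient use of such restrictions is classical [Cha87]. For TD it leads to variance-weighted updates [UMKI11, MWZG21], which require a model of the conditional variance. The closest idea is due to Cragg [Cra83], who improves on least squares by adding instruments instead of modelling the variance. We show that constant-stepsize runs generate such instruments on their own, and we quantify their value.

Regression on control variates is standard in simulation [LMW82, Nel89]. Our proofs borrow the Poisson-equation technique of [MP84] and the complex-analytic approach to Müntz's theorem that goes back to Carleman [Car22]. The converse part of Theorem 5.1 is a random-matrix analogue of the inequality $|f(0)|^2\le2(\sum_m\alpha_m)\int_0^\infty|f|^2$ for $f\in\operatorname{span}\{e^{-\alpha_mt}\}$ [BEZ94].

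## 2 Problem Setup

Let $(x_t)$ be a Markov chain with kernel $P$ and stationary law $\pi$. For each stepsize $\alpha$, consider
$$\theta^{(\alpha)}_{t+1}=\theta^{(\alpha)}_t+\alpha\big(A(x_t)\theta^{(\alpha)}_t+b(x_t)\big)\in\mathbb R^d,\tag{2.1}$$
with a deterministic initial point. Let $\bar A=\mathbb E_\pi A$, and let $\theta^*$ solve $\bar A\theta^*+\mathbb E_\pi b=0$. Write $\xi(x)=A(x)\theta^*+b(x)$, $\xi_t=\xi(x_t)$ and $\Gamma=\mathbb E[\xi_0\xi_0^\top]$.

**Assumption 1.** The chain is stationary and uniformly ergodic.

**Assumption 2.** The maps $A$ and $b$ are bounded, and $\bar A$ is Hurwitz and diagonalizable over $\mathbb C$.

**Assumption 3.** $\mathbb E[\xi_0\mid x_1]=0$.

These three assumptions are in force throughout. Assumption 3 is the sufficient condition for zero bias used in [HCX22, HCX23]. It covers their regression and TD examples, though not their example with purely additive Markovian noise. It makes the $\xi_t$ uncorrelated, so the PR covariance is $\Sigma_{\rm PR}=\bar A^{-1}\Gamma\bar A^{-\top}$.

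We fix a unit vector $v$, take $v^\top\theta^*$ as the target, and put $V_{\rm PR}=v^\top\Sigma_{\rm PR}v$. Some results also need the following nondegeneracy condition.

**Assumption 4.** The eigenvalues of $\bar A$ are simple and $\Gamma\succ0$. For every eigenvector $u$ of $\bar A$ and every $h\in\mathbb C^d\setminus\{0\}$, the sequence $h^\top A(x_t)u$ has positive long-run variance.

A *schedule* is a finite set $\mathcal A=\{\alpha_1,\dots,\alpha_M\}\subset(0,\alpha_0)$, where $\alpha_0$ is a sufficiently small threshold. The threshold, the constants $c,C>0$, and the constants implied by $\lesssim$ and $\asymp$ depend only on $(P,A,b,v)$. They do not depend on $M$ or on the schedule.

## 3 Joint Central Limit Theorem

The covariance of coupled runs is described by a process that runs backward in time. Define
$$\Phi_{t,k}=(I+\alpha A(x_{k-1}))\cdots(I+\alpha A(x_t)),\qquad Q^\alpha_t=\alpha\sum_{k\ge t}\Phi_{t,k},$$
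with $\Phi_{t,t}=I$. Let $\bar\theta_T^{(\alpha)}$ be the average of the first $T$ iterates.

**Theorem 3.1.** *For every schedule, $\sqrt T(\bar\theta^{(\alpha_m)}_T-\theta^*)_{m\le M}$ converges to a centered Gaussian vector with covariance blocks*
$$\mathbb E\big[Q_1^{\alpha_m}\xi_0\xi_0^\top (Q_1^{\alpha_l})^\top\big].$$
*The corresponding functional CLT also holds. Under Assumption 4, this $Md\times Md$ covariance matrix is nonsingular.*

Appendix B.1 contains the proof. Joint convergence is known more generally [ZZS26]; what we need is the form of the covariance.

PR averaging multiplies every $\xi_t$ by $-\bar A^{-1}$. A constant-stepsize run multiplies it by $Q^\alpha_{t+1}$, which measures how long subsequent data let the perturbation survive. With Markovian data, this weight can be correlated with the size of $\xi_t$, so a combination of runs can downweight the noisier observations.

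For vectors $h_m\in\mathbb R^d$ with $\sum_mh_m=v$, the statistic $\sum_mh_m^\top\bar\theta^{(\alpha_m)}_T$ is asymptotically normal around $v^\top\theta^*$. Its smallest possible asymptotic variance is
$$V(\mathcal A)=\min_{\sum_m h_m=v}\ \mathbb E\Big[\Big(\sum_mh_m^\top Q_1^{\alpha_m}\xi_0\Big)^2\Big].\tag{3.1}$$

## 4 Inference Procedure using Coupled Runs

**Batching.** Run (2.1) for all $\alpha\in\mathcal A$ on the same data. Divide each trajectory into $K$ consecutive batches of length $n$, with means $\bar\theta^{(\alpha_m)}_{[k]}$. Let $n_c=(M-1)d$, and form
$$y_k=v^\top\bar\theta^{(\alpha_1)}_{[k]},\qquad z_k=\big(\bar\theta^{(\alpha_m)}_{[k]}-\bar\theta^{(\alpha_1)}_{[k]}\big)_{m=2}^M\in\mathbb R^{n_c}.$$

**Interval construction.** Regress $y_k$ on $(1,z_k)$ by least squares. Report the fitted intercept $\hat y$ and its usual Student interval with $K-n_c-1$ degrees of freedom.

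**Proposition 4.1.** *Suppose Assumption 4 holds, and fix $K>n_c+2$. As $n\to\infty$, the probability that the interval contains $v^\top\theta^*$ tends to the nominal level. Moreover, $\sqrt{nK}(\hat y-v^\top\theta^*)$ converges to a centered law with variance*
$$\frac{K-2}{K-n_c-2}\,V(\mathcal A).$$

See Appendix B.1 for the proof. Whenever $V(\mathcal A)<V_{\rm PR}$, a sufficiently large fixed $K$ therefore gives a strict improvement with estimated weights.

## 5 Theoretical Guarantees

### 5.1 Stepsize Selection for Variance Reduction

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $-\bar A$. Define
$$\vartheta=\max_j|\arg\lambda_j|<\frac\pi2,\qquad p=\frac{\pi}{\pi-2\vartheta},\qquad\|\mathcal A\|_p=\Big(\sum_m\alpha_m^p\Big)^{1/p},$$
and let $\alpha_{\min}=\min_m\alpha_m$. A real spectrum gives $p=1$. The correlation described in Section 3 is measured by
$$\kappa=-\bar A^{-1}\sum_{k\ge1}\mathbb E[A(x_k)\zeta(x_0)],\qquad\zeta(x)=A(x)\Sigma_{\rm PR}v-\xi(x)\xi(x)^\top\bar A^{-\top}v.$$
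The series converges because $\mathbb E_\pi\zeta=0$.

**Theorem 5.1.** *(a) If $\kappa\ne0$, then every schedule satisfies*
$$V_{\rm PR}-V(\mathcal A)\ \ge\ c\min\{1,\|\mathcal A\|_p\}-C\alpha_{\min}.$$
*(b) Under Assumption 4, every schedule satisfies*
$$V_{\rm PR}-V(\mathcal A)\ \le\ C\min\{1,\|\mathcal A\|_p\}.$$

The two parts are proved in Appendices B.2 and B.3. By (a), two runs with a large enough stepsize ratio already beat PR averaging. Since $\alpha_{\min}\le\min\{\alpha_0,M^{-1/p}\|\mathcal A\|_p\}$, the loss term is also absorbed once $M$ is large and $\alpha_0$ is small. This gives the following.

**Corollary 5.2.** *Suppose $\kappa\neq0$ and Assumption 4 holds. There is $M_0$ such that every schedule with $M\ge M_0$ satisfies*
$$V_{\rm PR}-V(\mathcal A)\asymp\min\{1,\|\mathcal A\|_p\}.$$
*In particular:*

1. *A geometric schedule with largest stepsize $\alpha$ and ratio at least $2$ gains $\asymp\alpha$.*
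2. *An equidistant schedule in $[\alpha/2,\alpha]$ gains $\asymp\min\{1,\alpha M^{1/p}\}$.*

Thus, for a gain bounded away from zero with stepsizes at most $\alpha$, order $\alpha^{-p}$ runs are necessary and sufficient. The bounds in [HCX23] concern last iterates with RR weights and favor geometric schedules. For averaged iterates with optimized weights, the ranking is reversed.

In dimension one we can also compute the constants. Let $\sigma_A^2$ be the long-run variance of $A(x_t)$, and put $\nu=\Gamma\sigma_A^2/|\bar A|^3$.

**Proposition 5.3.** *Let $d=1$, $v=1$ and $\nu>0$. Let $\alpha_m=\varepsilon a_m$ for fixed distinct $a_1,\dots,a_M>0$. As $\varepsilon\to0$,*
$$V(\mathcal A)=V_{\rm PR}-\frac{2\kappa^2}{\nu}\sum_m\alpha_m+\frac{\big(\nu+(1-(-1)^M)\kappa\big)^2}{2\nu\sum_m\alpha_m^{-1}}+O(\varepsilon^{3/2}),$$
*where the remainder may depend on the $a_m$.*

The proof is in Appendix B.4. We next describe the best variance over all schedules, $V_\infty=\inf_{\mathcal A}V(\mathcal A)$.

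**Theorem 5.4.** *If $\|\mathcal A_n\|_p\to\infty$, then $V(\mathcal A_n)\to V_\infty$. Moreover, $V_\infty\le V_{\rm PR}$. Equality holds if and only if recursion (2.1) with $b$ replaced by $\zeta$ has zero stationary bias for all $\alpha\in(0,\alpha_0)$.*

The proof is in Appendix B.5. The theorem shows that $V_\infty$ can be approached with arbitrarily small stepsizes. It also says that the variance can be reduced exactly when LSA would be biased on an auxiliary problem built from the squared noise.

### 5.2 The Zero Bias Settings

#### 5.2.1 Linear Regression

Let the covariates $s_t$ be bounded and Markovian. Let the errors be bounded, centered and conditionally independent given the covariates, with a law that depends only on the current $s_t$. Then Assumption 3 holds, and $p=1$ because $\bar A$ is symmetric.

If the error variance is constant, then $\mathbb E[\zeta(x_0)\mid s_0]=0$ and hence $V_\infty=V_{\rm PR}$. This agrees with the Gauss–Markov theorem. With heteroskedastic errors, Corollary 5.2 says that, under its hypotheses, the gain is of the order of the sum of the stepsizes until it saturates.

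#### 5.2.2 Realizable Linear TD

Let $(s_t)$ be a chain on $N$ states with an entrywise positive transition matrix $P^{\mathcal S}$. Let the features $\phi(s)$ span $\mathbb R^d$, and let $\gamma\in(0,1)$. The semi-simulator draws an independent $s_t'\sim P^{\mathcal S}(s_t,\cdot)$, and
$$x=(s,s'),\qquad A(x)=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^\top,\qquad b(x)=r(s)\phi(s).$$
Put $\psi=\phi-\gamma P^{\mathcal S}\phi$. Realizability means that $r=\psi^\top\theta^*$, and it implies Assumption 3. Realizable problems are therefore parametrized by $(\gamma,P^{\mathcal S},\phi,\theta^*)$. The matrix $\bar A$ is Hurwitz [TVR97].

Let $\sigma^2(s)=\gamma^2\operatorname{Var}(\phi(s')^\top\theta^*\mid s)$, and suppose it is positive. TD with the optimal state-dependent weights [Cha87, UMKI11] has variance
$$V_{\rm eff}=v^\top\big(\mathbb E[\psi\psi^\top/\sigma^2]\big)^{-1}v.$$

**Theorem 5.5.** *Every schedule satisfies $V(\mathcal A)\ge V_{\rm eff}$. In the tabular case $N=d$, we have $V_{\rm eff}=V_{\rm PR}$.*

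*If $N>d$, then for Lebesgue-almost every realizable problem, Assumptions 1–4 hold and, for every unit vector $v$,*
$$\kappa\neq0\iff V_{\rm eff}<V_{\rm PR}.$$
*If $N\ge2d$, then for almost every problem both sides hold for all $v$.*

See Appendix B.6 for the proof. Generically, then, two plain TD runs beat PR averaging in every direction in which optimal weighting does. The last result shows that the improvement can be large.

**Proposition 5.6.** *For every $\gamma,\eta\in(0,1)$, there is a realizable problem with $N=4$, $d=1$ and discount factor $\gamma$ such that*
$$V_\infty\le(1+\eta)V_{\rm eff}\qquad\text{and}\qquad V_{\rm eff}\le\eta V_{\rm PR}.$$

The construction is in Appendix B.7.

## 6 Conclusion

Under the zero-bias condition, the runs that would have been used for RR extrapolation can serve as control variates. They generically reduce the variance below the PR benchmark. The reduction is governed by an $\ell^p$ norm of the stepsizes, with $p$ determined by the spectrum of the mean matrix.

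The results concern $T\to\infty$ for a given schedule. For long or tightly spaced schedules the optimal weights may be large, and we have not bounded the sample size at which the gain appears. The procedure also depends on Assumption 3, since it does nothing to cancel a bias that is present. Finite-sample guarantees and an extension to approximately realizable problems remain open.

## Appendix A. Properties of LSA with Complex Stepsizes

Write $B=-A$, $\bar B=-\bar A$ and $B_t=B(x_t)$. We use $|\cdot|$ for finite-dimensional norms and $\|\cdot\|$ for the $L^2$ norm of a random quantity. For complex $\alpha$, set
$$\delta=\delta(\alpha)=\min_j\operatorname{Re}(\alpha\lambda_j),\qquad\mathcal D=\{\alpha:|\alpha|<r_0,\ \delta(\alpha)>C_0|\alpha|^2\},$$
where $r_0$ is small and $C_0$ is large. We take $\alpha_0$ small enough that $(0,\alpha_0)\subset\mathcal D$. The spectrum is closed under conjugation, so $\delta>0$ exactly on the sector $|\arg\alpha|<\pi/(2p)$.

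The function $\hat B=\sum_{k\ge0}P^k(B-\bar B)$ is bounded and solves $\hat B-P\hat B=B-\bar B$. The matrices
$$\Delta_k=\hat B(x_k)-P\hat B(x_{k-1})$$
are bounded martingale differences. The long-run variance in Assumption 4 equals $\mathbb E|h^\top\Delta_ku|^2$.

**Lemma A.1 (products).** *For $\alpha\in\mathcal D$,*
$$\|\Phi_{1,k}\|^2\lesssim e^{-\delta k},\qquad\sum_{k\ge1}\|\Phi_{1,k}-(I-\alpha\bar B)^{k-1}\|^2\lesssim\frac{|\alpha|^2}{\delta^2}.$$

*Proof.* Use an inner product in which an eigenbasis of $\bar B$ is orthonormal, and measure the products in the Frobenius norm. The squared operator norm of $I-\alpha\bar B$ is at most $1-2\delta+C|\alpha|^2\le e^{-\delta}$.

Put $\Psi_k=(I-\alpha\hat B(x_k))\Phi_{1,k}$. The Poisson equation gives
$$\Psi_{k+1}=(I-\alpha\bar B-\alpha\Delta_{k+1}+E_k)\Psi_k,\qquad|E_k|\lesssim|\alpha|^2.$$
The cross term between $I-\alpha\bar B$ and $\alpha\Delta_{k+1}$ has zero conditional mean. Hence
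$$\|\Psi_{k+1}\|^2\le(1-2\delta+C|\alpha|^2)\|\Psi_k\|^2\le e^{-\delta}\|\Psi_k\|^2,$$
which proves the first bound. Next,
$$\Psi_k-(I-\alpha\bar B)^{k-1}\Psi_1=\sum_{j=1}^{k-1}(I-\alpha\bar B)^{k-1-j}(-\alpha\Delta_{j+1}+E_j)\Psi_j.$$
The terms containing $\Delta_{j+1}$ are orthogonal, so the squared norm is $\lesssim(|\alpha|^2k+|\alpha|^4k^2)e^{-\delta k}$. Replacing $\Psi$ by $\Phi$ adds $O(|\alpha|^2e^{-\delta k})$. Sum over $k$ and use $|\alpha|^2\lesssim\delta$. ∎

Thus $Q_1^\alpha$ is an analytic $L^2$-valued function on $\mathcal D$. It satisfies
$$Q_t^\alpha=\alpha I+Q^\alpha_{t+1}(I-\alpha B_t),\qquad\mathbb E[Q_1^\alpha B_0]=I,\tag{A.1}$$
where the second identity follows from the first by stationarity.

For bounded row-vector functions $f$, define $\mathcal K_\alpha f(x)=Pf(x)(I-\alpha B(x))$, and let $\mathcal K_\alpha$ act on matrices row by row. Then $\mathcal K_\alpha^kf(x)=\mathbb E[f(x_{k+1})\Phi_{1,k+1}\mid x_1=x]$.

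**Lemma A.2 (spectral decomposition).** *There is $\rho<1$ such that, for $|\alpha|\le r_0$ and $k\ge0$,*
$$\mathcal K_\alpha^kf=\mathcal J_\alpha\big[(\mathcal L_\alpha f)(I-\alpha\bar B(\alpha))^k\big]+\mathcal R_{\alpha,k}f.$$
*All objects are analytic in $\alpha$, and $\mathcal R_{\alpha,k}$ has operator norm $\lesssim\rho^k$ for the supremum norm. Moreover, $\mathcal J_0$ embeds row vectors as constant functions, $\mathcal L_0f=\pi f$, and $\bar B(0)=\bar B$.*

*Proof.* By uniform ergodicity, $1$ is an isolated eigenvalue of $\mathcal K_0=P$, with spectral projection $\mathcal J_0\pi$. The rest of the spectrum lies in a disc of radius less than one. Such a separation persists under analytic perturbation, with an analytic Riesz projection $\mathcal P_\alpha$ [Kat76, VII.1.3]. Take
$$\mathcal J_\alpha=\mathcal P_\alpha\mathcal J_0,\qquad\mathcal L_\alpha=(\pi\mathcal P_\alpha\mathcal J_0)^{-1}\pi\mathcal P_\alpha,\qquad\mathcal R_{\alpha,k}=\mathcal K_\alpha^k(I-\mathcal P_\alpha).$$
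Then $\mathcal L_\alpha\mathcal J_\alpha=I$ and $\mathcal J_\alpha\mathcal L_\alpha=\mathcal P_\alpha$. At $\alpha=0$, the map $\mathcal L_\alpha\mathcal K_\alpha\mathcal J_\alpha$ is the identity, and its derivative is right multiplication by $-\bar B$. ∎

Let $q_\alpha(x)=\mathbb E[Q_1^\alpha\mid x_1=x]$. For $\alpha\in\mathcal D$ the matrix $I-\alpha\bar B(\alpha)$ is a strict contraction, so Lemma A.2 gives
$$q_\alpha=\mathcal J_\alpha\big[(\mathcal L_\alpha I)\bar B(\alpha)^{-1}\big]+\alpha\sum_{k\ge0}\mathcal R_{\alpha,k}I.$$
The right side is analytic on the whole disc $|\alpha|\le r_0$, and $q_0=\bar B^{-1}$. Differentiating $q_\alpha=\alpha I+\mathcal K_\alpha q_\alpha$ at zero shows that $q_0'=-\bar B^{-1}\hat B$ up to an additive constant. Consequently
$$D_k(\alpha)=\frac{q_\alpha(x_k)-Pq_\alpha(x_{k-1})}{\alpha}$$
is a bounded martingale difference, analytic on the disc, with $D_k(0)=-\bar B^{-1}\Delta_k$.

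Define
$$Y=v^\top\bar B^{-1}\xi_0,\qquad X(\alpha)=\alpha^{-1}(Q_1^\alpha-\bar B^{-1})\xi_0.$$
Then $\|Y\|^2=V_{\rm PR}$, and (3.1) becomes
$$V(\mathcal A)=\min_{\sum_m h_m=v}\|Y+U\|^2,\qquad U=\sum_m\alpha_mh_m^\top X(\alpha_m).\tag{A.2}$$
Since $\mathbb E[Q_1^\alpha\mid x_0,\dots,x_k]=\alpha\sum_{j=1}^{k-1}\Phi_{1,j}+q_\alpha(x_k)\Phi_{1,k}$, we have the orthogonal expansion
$$X(\alpha)=\frac{q_\alpha(x_1)-q_0}{\alpha}\,\xi_0+\sum_{k\ge2}D_k(\alpha)\Phi_{1,k}\xi_0.\tag{A.3}$$

**Lemma A.3.** *Let $\alpha\in\mathcal D$ and $X^{\rm lin}(\alpha)=\sum_{k\ge2}D_k(0)(I-\alpha\bar B)^{k-1}\xi_0$.*

1. *We have $\|X(\alpha)\|^2\lesssim1/\delta$ and $\|X(\alpha)-X^{\rm lin}(\alpha)\|\lesssim|\alpha|/\delta$.*
2. *The function $\kappa(\alpha)=\mathbb E[X(\alpha)Y]$ equals $\alpha^{-1}\mathbb E[Q_1^\alpha\zeta(x_0)]$. It extends analytically to $|\alpha|\le r_0$, with $\kappa(0)=\kappa$.*
3. *For each $U\in L^2$, there are vector-valued power series $f_1,\dots,f_d$, independent of $\alpha$, whose squared coefficients sum to $O(\|U\|^2)$ and which satisfy*
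$$\mathbb E[X^{\rm lin}(\alpha)U]=\sum_jf_j(1-\alpha\lambda_j).$$

*Proof.* Part 1 follows from (A.3), Lemma A.1, $D_k(\alpha)-D_k(0)=O(|\alpha|)$ and $\delta\lesssim|\alpha|$.

For part 2, note that $\zeta(x_0)=\xi_0Y-B_0\Sigma_{\rm PR}v$ and $\bar B^{-1}\mathbb E[\xi_0Y]=\Sigma_{\rm PR}v$. By (A.1), $\alpha\kappa(\alpha)=\mathbb E[q_\alpha(x_1)\zeta(x_0)]$. Now use $\mathbb E_\pi\zeta=0$ and the formula for $q_0'$.

For part 3, write the spectral decomposition $\bar B=\sum_j\lambda_ju_jl_j^\top$, and take
$$f_j(z)=\sum_{k\ge2}z^{k-1}\mathbb E[D_k(0)u_jl_j^\top\xi_0U].$$
Each coordinate of $D_k(0)u_jl_j^\top\xi_0$ forms a bounded orthogonal sequence in $k$, so Bessel's inequality applies. ∎

## Appendix B. Deferred Proofs

### B.1 Proof of the CLT and the CI Guarantee (Theorem 3.1 and Proposition 4.1)

Let $e_t=\theta_t^{(\alpha)}-\theta^*$, so that $e_{t+1}=(I-\alpha B_t)e_t+\alpha\xi_t$. By (A.1),
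$$Q^\alpha_te_t-Q^\alpha_{t+1}e_{t+1}=\alpha e_t-\alpha Q^\alpha_{t+1}\xi_t.$$
Summing over $t$ gives
$$\sum_{t<T}e_t=\sum_{t<T}Q^\alpha_{t+1}\xi_t+\alpha^{-1}(Q^\alpha_0e_0-Q^\alpha_Te_T).\tag{B.1}$$

By Lemma A.1, $e_t$ approaches a stationary $L^2$ solution geometrically in $L^2$, so we may replace it by that solution. The proof of that lemma is uniform in the initial state, so $\mathbb E[|Q_t^\alpha|^2\mid x_j,\,j\le t]$ is bounded. Hence $Q_t^\alpha e_t$ is stationary and square integrable. Its maximum over $t\le T$ is therefore $o(\sqrt T)$ in probability.

Assumption 3 and the Markov property give $\mathbb E[Q^\alpha_{t+1}\xi_t\mid x_{t+1},x_{t+2},\dots]=0$. Stacked over $\alpha\in\mathcal A$ and read in reverse time, the summands in (B.1) are stationary ergodic square-integrable martingale differences. Such a sequence obeys the functional CLT with its one-step covariance [Bil99, Theorem 18.3]. Nonsingularity is proved in Step 1 of Appendix B.3.

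It follows that the $K$ vectors $\sqrt n(y_k-v^\top\theta^*,z_k)$ converge jointly to i.i.d. centered nondegenerate Gaussians. By (3.1), the residual variance of the first coordinate given the others is $V(\mathcal A)$.

Conditionally on the regressors, the limit is a normal linear model with zero intercept. Its intercept statistic is therefore exactly Student distributed. The fitted intercept has conditional variance $V(\mathcal A)(K^{-1}+\bar z^\top S^{-1}\bar z)$, where $\bar z$ is the mean of the regressors and $S$ is their scatter matrix. These are independent, and the inverse Wishart mean gives
$$\mathbb E[\bar z^\top S^{-1}\bar z]=\frac{n_c}{K(K-n_c-2)},$$
as in [LMW82]. The continuous mapping theorem completes the proof. ∎

### B.2 Proof of the Lower Bound on the Gain (Theorem 5.1(a))

The optimality conditions force an analytic function to vanish at every stepsize. If the gain were small, this function would be close to the nonzero constant $|\kappa|$. The Poisson–Jensen inequality makes the conflict quantitative.

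For $w_0>0$, let $\omega(dy)=\pi^{-1}w_0(w_0^2+y^2)^{-1}dy$. We use two classical facts [Dur70].

**(H1)** Let $G$ be analytic on $\operatorname{Re}w>0$, continuous up to the boundary, and of polynomial growth. If $G$ vanishes at distinct points $w_1,\dots,w_M>0$, then
$$\log|G(w_0)|\le\sum_{m=1}^M\log\Big|\frac{w_m-w_0}{w_m+w_0}\Big|+\int\log|G(iy)|\,\omega(dy).$$

**(H2)** If the squared coefficients of a power series $f$ sum to $g$, then $|f|^2$ has a harmonic majorant $H$ on the unit disc with $H(z)\le2g/(1-|z|)$.

**Step 1: optimality conditions.** Let $U$ be optimal in (A.2), and put $g=\|U\|^2$. There is a Lagrange multiplier $\mu\in\mathbb R^d$ such that
$$\alpha_m\mathbb E[X(\alpha_m)(Y+U)]=\mu\qquad\text{for all }m.\tag{B.2}$$
Hence $\mathbb E[U(Y+U)]=v^\top\mu$. Expanding $\|(Y+U)-U\|^2$ gives $V_{\rm PR}-V(\mathcal A)=g-2v^\top\mu$.

At $\alpha_{\min}$, (B.2) and Lemma A.3 give $|\mu|\lesssim\alpha_{\min}+\sqrt{\alpha_{\min}g}$. Therefore
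$$V_{\rm PR}-V(\mathcal A)\ge g/2-C\alpha_{\min},\qquad|\mu|\le g+C\alpha_{\min}.$$
It suffices to prove
$$g+|\mu|\gtrsim\min\{1,\|\mathcal A\|_p\}.\tag{B.3}$$

**Step 2: a half-plane of stable stepsizes.** For a parameter $a\ge1$, define
$$\alpha(w)=\big(a+w^{1/(2p)}\big)^{-2},\qquad\operatorname{Re}w\ge0.$$
Until $a$ is fixed below, constants do not depend on it.

The point $a+w^{1/(2p)}$ has modulus at least $a$. It lies in the sector $|\arg z|\le\pi/(4p)$, at distance at least $a\sin(\pi/(4p))$ from the boundary. Hence $\alpha=\alpha(w)$ satisfies $\pi/(2p)-|\arg\alpha|\gtrsim a|\alpha|^{1/2}$, and so
$$|\alpha|\le a^{-2},\qquad\delta(\alpha)\gtrsim a|\alpha|^{3/2}\ge a^2|\alpha|^2.\tag{B.4}$$
For large $a$, the closed half-plane is thus mapped into $\mathcal D$.

Take $\alpha_0\le1/(4a^2)$. Then $\alpha_m=\alpha(w_m)$, where
$$1\le w_m=(\alpha_m^{-1/2}-a)^{2p}\le\alpha_m^{-p}.\tag{B.5}$$

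**Step 3: a nearly constant function.** Define
$$G(w)=\frac{\kappa^\top}{|\kappa|}\Big(\mathbb E\big[X(\alpha(w))(Y+U)\big]-\frac{\mu}{\alpha(w)}\Big).$$
It vanishes at every $w_m$ by (B.2). By Lemma A.3 and (B.4), it has polynomial growth, and $G=|\kappa|+F$ with
$$|F(w)|\lesssim a^{-2}+\sum_j|f_j(1-\lambda_j\alpha(w))|+\sqrt g\,|\alpha(w)|^{-1/2}+\frac{|\mu|}{|\alpha(w)|}.\tag{B.6}$$

Fix $w_0>0$ and put $\tau=\alpha(w_0)$. Since $1/(2p)\le1/2$,
$$\int|\alpha(iy)|^{-1/2}\,\omega(dy)\le a+Cw_0^{1/(2p)}\lesssim\tau^{-1/2}.$$

Let $H_j$ be the majorant of $|f_j|^2$ given by (H2). We have $|1-\lambda_j\alpha|<1$ on $\mathcal D$, so $H_j(1-\lambda_j\alpha(w))$ is nonnegative, harmonic and continuous up to the imaginary axis. Such a function dominates the Poisson integral of its boundary values. Thus
$$\int|f_j(1-\lambda_j\alpha(iy))|^2\,\omega(dy)\le H_j(1-\lambda_j\tau)\lesssim g/\tau.$$
Take square roots in (B.6) term by term, and apply Jensen's inequality. We find that both $|F(w_0)|^{1/2}$ and $\int|F(iy)|^{1/2}\omega(dy)$ are at most
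$$\epsilon=C\Big(a^{-1}+(g/\tau)^{1/4}+(|\mu|/\tau)^{1/2}\Big).\tag{B.7}$$

**Step 4: using the zeros.** Choose $w_0=(\sum_{m=1}^M1/w_m)^{-1}$. Then $w_0\le w_m$ for all $m$, and
$$\prod_m\frac{w_m-w_0}{w_m+w_0}\le\exp\Big(-2\sum_m\frac{w_0}{w_m}\Big)=e^{-2}.$$
By (H1) and Jensen's inequality,
$$|\kappa|^{1/2}-\epsilon\le|G(w_0)|^{1/2}\le e^{-1}\int|G(iy)|^{1/2}\,\omega(dy)\le e^{-1}(|\kappa|^{1/2}+\epsilon).$$
Hence $\epsilon\ge|\kappa|^{1/2}/3$.

Now fix $a$ so large that the first term of (B.7) is at most $|\kappa|^{1/2}/6$. It follows that $g+|\mu|\gtrsim\tau$. By (B.5), $w_0\le\|\mathcal A\|_p^{-p}$, so
$$\tau\ge\big(a+\|\mathcal A\|_p^{-1/2}\big)^{-2}\gtrsim\min\{1,\|\mathcal A\|_p\}.$$
This proves (B.3). ∎

### B.3 Proof of the Upper Bound on the Gain (Theorem 5.1(b))

Write $\ell=\|\mathcal A\|_p$. We show that, for $\ell$ below a fixed constant, all real weights $h_m$ satisfy
$$|\mathbb E[UY]|\lesssim\sqrt\ell\,\|U\|.\tag{B.8}$$
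This gives $\|Y+U\|^2\ge V_{\rm PR}-C\ell$. For larger $\ell$, the theorem follows from $V(\mathcal A)\ge0$.

**Step 1: testing against martingale differences.** This step applies to every schedule. For $k\ge2$, let $T_k=\mathbb E[U\,(\Delta_k\otimes\xi_0)]$, a real array with $d^3$ entries. Bessel's inequality gives $\sum_k|T_k|^2\lesssim\|U\|^2$.

Only the $k$th term of (A.3) contributes to $T_k$. For indices $i,i'$ and a vector $h$, the Markov property gives
$$\mathbb E\big[(\Delta_k)_{ii'}\,h^\top D_k(\alpha)\Phi_{1,k}\mid x_0,x_1\big]=\mathcal K_\alpha^{k-2}f(x_1),$$
where $f(x)=\mathbb E[(\Delta_2)_{ii'}h^\top D_2(\alpha)\mid x_1=x]\,(I-\alpha B(x))$.

The eigenvalues of $\bar B$ are simple. After decreasing $r_0$, the matrix $\bar B(\alpha)$ therefore has analytic eigenvalues $\lambda_j(\alpha)$ and analytic eigenprojections. Put $z_j(\alpha)=1-\alpha\lambda_j(\alpha)$. Lemma A.2 yields
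$$T_k=\sum_m\alpha_m\Big(\sum_jz_j(\alpha_m)^{k-2}S_j(\alpha_m)+R_k(\alpha_m)\Big)h_m.\tag{B.9}$$
Here $S_j$ and $R_k$ are linear maps, analytic on $|\alpha|\le r_0$, with $|R_k|\lesssim\rho^k$ and
$$S_j(0)h=-\mathbb E\big[(h^\top\bar B^{-1}\Delta_2u_j)\Delta_2\big]\otimes\Gamma l_j.$$

If the first factor vanishes, then $\mathbb E|h^\top\bar B^{-1}\Delta_2u_j|^2=0$, so $h=0$ by Assumption 4. The vectors $\Gamma l_j$ are linearly independent. Hence $(y_1,\dots,y_d)\mapsto\sum_jS_j(0)y_j$ is injective. Decreasing $r_0$ again, we obtain
$$\Big|\sum_jS_j(\beta_j)y_j\Big|\gtrsim\sum_j|y_j|\qquad\text{for all }|\beta_j|\le r_0,\ y_j\in\mathbb C^d.\tag{B.10}$$
We may also assume that $|z_j(\alpha)-z_j(\beta)|\asymp|\alpha-\beta|$ on this disc, and that $\rho<|z_j(\alpha)|<1$ for $\alpha\in(0,\alpha_0)$.

We can now prove the nonsingularity in Theorem 3.1. If $\sum_mh_m^\top Q_1^{\alpha_m}\xi_0=0$, then $U$ is a function of $x_0$, so every $T_k$ vanishes. The remainder in (B.9) decays faster than every $z_j(\alpha_m)^k$. Therefore the coefficient of each distinct exponential vanishes. Each such coefficient involves at most one $m$ for each $j$, so (B.10) gives $h_m=0$ for all $m$.

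**Step 2: a rational function.** Define
$$\Pi(\beta)=\sum_m\frac{\alpha_mh_m}{\beta-\alpha_m},\qquad\mathfrak m=\oint_{|\beta|=4\ell}|\Pi(\beta)|\,|d\beta|.$$
All poles lie in $(0,\ell]$, and $\Pi(\infty)=0$. Let $4\ell\le r_0$. For every $f$ analytic on $|\alpha|\le r_0$, Cauchy's formula gives
$$\Big|\sum_m\alpha_mf(\alpha_m)h_m\Big|\lesssim\mathfrak m\sup|f|,\qquad\text{and}\qquad|\Pi(\beta)|\le\frac{\mathfrak m}{|\beta|}\ \text{ for }|\beta|\ge8\ell.\tag{B.11}$$
Taking $f=\kappa(\cdot)^\top$ shows that $|\mathbb E[UY]|\lesssim\mathfrak m$. It remains to bound $\mathfrak m$.

Fix a small $t_0>0$. For real $|t|\le t_0$, let $\beta_j(t)$ be the solution of $z_j(\beta)=e^{it}$ in $|\beta|\le r_0/2$. It is analytic in $t$, and $\beta_j(t)=-it/\lambda_j+O(t^2)$. Writing $\beta_j=\beta_j(t)$, the function
$$\alpha\mapsto\frac{S_j(\alpha)}{e^{it}-z_j(\alpha)}-\frac{S_j(\beta_j)}{z_j'(\beta_j)(\beta_j-\alpha)}$$
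has a removable singularity. By the maximum principle, it is bounded on $|\alpha|\le r_0$ uniformly in $t$. Thus (B.9) and (B.11) give
$$\sum_{k\ge2}e^{-i(k-1)t}T_k=\sum_j\frac{S_j(\beta_j)\Pi(\beta_j)}{z_j'(\beta_j)}+O(\mathfrak m).$$
Parseval's identity and (B.10) now imply
$$\sum_j\int_{-t_0}^{t_0}|\Pi(\beta_j(t))|^2\,dt\lesssim\|U\|^2+\mathfrak m^2.\tag{B.12}$$

**Step 3: removing the poles.** Number the eigenvalues so that $\arg\lambda_1=\vartheta$. Along the arc $\{\beta_1(t):t\le0\}$, we have $\arg\beta=\pi/(2p)+O(|\beta|)$. Fix a small $r_1$, and let $\mathcal C$ be the union of this arc and its complex conjugate, stopped at $|\beta|=r_1$.

The two arcs are $C^1$-close to rays. They split the disc $|\beta|<r_1$ into a region $\Omega$ containing $(0,r_1)$ and a region $\Omega'$ containing no poles. Since the weights are real, $|\Pi(\bar\beta)|=|\Pi(\beta)|$. So (B.12) gives
$$\mathcal I:=\int_{\mathcal C}|\Pi|^2\,|d\beta|\lesssim\|U\|^2+\mathfrak m^2.$$

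For $\beta\in\Omega$, the point $1/\beta$ lies within a bounded distance of the sector $|\arg z|<\pi/(2p)$. Hence $1/\beta+a'$ lies in that sector for a suitable constant $a'$. Define
$$\chi(\beta)=(1/\beta+a')^p,\qquad W(\beta)=\prod_m\frac{\chi(\alpha_m)-\chi(\beta)}{\chi(\alpha_m)+\chi(\beta)}.$$
Then $\operatorname{Re}\chi\ge0$ and $|W|\le1$ on $\Omega$. The product $W\Pi$ is analytic in $\Omega$ and continuous on its closure.

Suppose $4\ell\le\min\{1/a',r_1/2\}$. For $\beta\in\Omega$ with $|\beta|=4\ell$,
$$\sum_m\frac{|\chi(\beta)|}{\chi(\alpha_m)}\le\sum_m\Big(\frac{\alpha_m}{2\ell}\Big)^p\le\frac12.$$
Therefore $|W(\beta)|\ge e^{-3/2}$ at these points.

**Step 4: closing the estimate.** Apply Cauchy's formula to $W\Pi$ in $\Omega$ and to $\Pi$ in $\Omega'$. On $\mathcal C$ use Cauchy–Schwarz together with
$$\int_{\mathcal C}\frac{|dz|}{|z-\beta|^2}\lesssim\frac1{\operatorname{dist}(\beta,\mathcal C)}.$$
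On the outer circle use (B.11). For $|\beta|=4\ell$ with $\beta\notin\mathcal C$, this gives
$$|\Pi(\beta)|\lesssim\Big(\frac{\mathcal I}{\operatorname{dist}(\beta,\mathcal C)}\Big)^{1/2}+\mathfrak m.$$
On this circle, the distance to $\mathcal C$ is comparable to the distance to the nearer of the two crossing points. Integrating around the circle yields
$$\mathfrak m\lesssim\sqrt{\ell\,\mathcal I}+\ell\mathfrak m\lesssim\sqrt\ell\,\|U\|+\sqrt\ell\,\mathfrak m.$$
For small $\ell$ the last term can be absorbed. Hence $\mathfrak m\lesssim\sqrt\ell\,\|U\|$, which proves (B.8). ∎

### B.4 Proof of the Scalar Expansion (Proposition 5.3)

Uniform ergodicity gives $\mathbb E[\Delta_k^2\xi_0^2]=\sigma_A^2\Gamma+O(\rho^k)$. Summing the geometric series for $X^{\rm lin}$ and applying Lemma A.3,
$$\mathbb E[X(\alpha_m)X(\alpha_l)]=\frac{\nu}{\alpha_m+\alpha_l}+O(\varepsilon^{-1/2}).$$
Let $y_m=a_mh_m$ and $\mathbf e=(1/a_m)_m$, so the constraint is $\mathbf e^\top y=1$. Let $\mathsf C$ be the positive definite Cauchy matrix with entries $1/(a_m+a_l)$. Then
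$$\|Y+U\|^2=V_{\rm PR}+\varepsilon\big(2\kappa\mathbf 1^\top y+\nu y^\top\mathsf Cy\big)+O\big(\varepsilon^{3/2}(1+|y|^2)\big).$$
The minimizers stay bounded as $\varepsilon\to0$. The constrained minimum of the coefficient of $\varepsilon$ is
$$-\frac{\kappa^2}{\nu}\mathbf 1^\top\mathsf C^{-1}\mathbf 1+\frac{(\nu+\kappa\,\mathbf e^\top\mathsf C^{-1}\mathbf 1)^2}{\nu\,\mathbf e^\top\mathsf C^{-1}\mathbf e}.$$
Comparing zeros, poles and the value at infinity shows that
$$1-\sum_l\frac{(\mathsf C^{-1}\mathbf 1)_l}{z+a_l}=\prod_m\frac{z-a_m}{z+a_m}.$$
Expansion at infinity gives $\mathbf 1^\top\mathsf C^{-1}\mathbf 1=2\sum_m a_m$. Evaluation at zero gives $\mathbf e^\top\mathsf C^{-1}\mathbf 1=1-(-1)^M$. The first identity, applied to the numbers $1/a_m$, gives $\mathbf e^\top\mathsf C^{-1}\mathbf e=2\sum_m1/a_m$. Substituting these values proves the claim. ∎

### B.5 Proof of the Limiting Variance (Theorem 5.4)

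Use the map $\alpha(w)$ from Step 2 of Appendix B.2, which does not require $\kappa\ne0$. Fix $\beta=\alpha(w_0)\in(0,\alpha_0)$. Given a schedule, let $\mathcal H$ be the span of the coordinates of $(Q_1^{\alpha_m}-Q_1^{\alpha_1})\xi_0$ for $m\le M$.

Let $Z\perp\mathcal H$ with $\|Z\|=1$. Every coordinate of
$$w\mapsto\mathbb E\big[Z\,(Q_1^{\alpha(w)}-Q_1^{\alpha_1})\xi_0\big]$$
vanishes at all $w_m$. It is bounded by a constant, because $\|\alpha X(\alpha)\|\lesssim|\alpha|/\sqrt\delta\lesssim1$ on $\mathcal D$. By (H1) and (B.5), its modulus at $w_0$ is at most
$$C\prod_m\Big|\frac{w_m-w_0}{w_m+w_0}\Big|\le C\exp\big(-2\min\{w_0,w_0^{-1}\}\,\|\mathcal A\|_p^p\big).$$
Taking the supremum over $Z$, the same quantity bounds the distance from each coordinate of $(Q_1^\beta-Q_1^{\alpha_1})\xi_0$ to $\mathcal H$.

Any fixed combination with $\sum_jh_j=v$ can be written as
$$\sum_jh_j^\top Q_1^{\beta_j}\xi_0=v^\top Q_1^{\alpha_1}\xi_0+\sum_jh_j^\top(Q_1^{\beta_j}-Q_1^{\alpha_1})\xi_0.$$
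It is therefore an $L^2$ limit of admissible combinations from $\mathcal A_n$. This proves that $V(\mathcal A_n)\to V_\infty$.

Since $\|\alpha X(\alpha)\|\to0$ as $\alpha\downarrow0$, the closure of the set of admissible combinations is $Y+\mathcal X$, where $\mathcal X$ is the closed span of the coordinates of $X(\alpha)$ for $\alpha\in(0,\alpha_0)$. Thus
$$V_\infty=\operatorname{dist}(Y,\mathcal X)^2\le V_{\rm PR},\tag{B.13}$$
with equality if and only if $\kappa(\alpha)\equiv0$. By Lemma A.3,
$$\alpha\kappa(\alpha)=\alpha\sum_{k\ge1}\mathbb E[\Phi_{1,k}\zeta(x_0)].$$
This is the stationary mean of (2.1) with $b=\zeta$, and the target of that recursion is zero. ∎

### B.6 Proof of Generic Improvement in TD (Theorem 5.5)

**The bound $V(\mathcal A)\ge V_{\rm eff}$.** Put $w=\sum_mh_m^\top Q_1^{\alpha_m}\phi(s_0)$, with $\sum_mh_m=v$. Given $s_0$, this variable is independent of $s_0'$. Hence (A.1) gives $\mathbb E[w\psi(s_0)]=v$, and the variance in (3.1) equals $\mathbb E[w^2\sigma^2(s_0)]$.

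By Cauchy–Schwarz, every $w$ satisfying this constraint has $\mathbb E[w^2\sigma^2]\ge V_{\rm eff}$. Equality holds exactly when $\sigma^2w=\psi^\top y$ for some $y\in\mathbb R^d$.

**The equality case for PR averaging.** PR averaging corresponds to $w_v=v^\top\bar B^{-1}\phi$. If $\sigma^2w_v=\psi^\top y$, then multiplying by $\phi$ and averaging forces $y=\Sigma_{\rm PR}v$. Thus $V_{\rm PR}=V_{\rm eff}$ if and only if
$$\varrho_v:=\sigma^2w_v-\psi^\top\Sigma_{\rm PR}v\in\mathbb R^N$$
vanishes. Since $\mathbb E[\phi\varrho_v]=0$, the linear map $v\mapsto\varrho_v$ has rank at most $\min\{d,N-d\}$. This settles the case $N=d$.

Moreover, $\mathbb E[\zeta(x_0)\mid s_0]=\phi(s_0)\varrho_v(s_0)$, so $\kappa$ is a linear function of $\varrho_v$. It suffices to show that $v\mapsto\kappa$ generically has rank $\min\{d,N-d\}$. The two maps then have the same kernel, and this kernel is trivial when $N\ge2d$.

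**The generic rank.** The matrix of $v\mapsto\kappa/\gamma^2$ is rational in the parameters and regular at $\gamma=0$. One example of the stated rank at $\gamma=0$ is therefore enough.

Partition the states into $d$ groups, of which exactly $\min\{d,N-d\}$ contain more than one state. Call these groups large. For $s$ in group $j$, let $\phi(s)=f(s)e_j$, where $f(s)\neq0$ and $e_j$ is the $j$th basis vector. Choose $f$ and a positive law $\pi^{\mathcal S}$ so that, on each large group, $f$ has mean zero and $f^2$ is not constant. Let $\theta_j^*=1$ on large groups and $\theta_j^*=0$ on the others. Finally, let $P^{\mathcal S}=\frac12I+\frac12\mathbf 1(\pi^{\mathcal S})^\top$.

On the large groups, $\sigma^2/\gamma^2=f^2/4+\text{const}$. The matrix $P^{\mathcal S}$ multiplies centered functions by $1/2$, and $\sum_{k\ge1}2^{-k}=1$. At $\gamma=0$ we therefore obtain
$$\kappa/\gamma^2=-\bar B^{-1}\mathbb E\big[\phi\phi^\top\phi\,\varrho_v/\gamma^2\big].$$
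This map is diagonal in $v$. Its $j$th entry is a nonzero multiple of the covariance of $f^2$ and $\sigma^2/\gamma^2$ under the law proportional to $\pi^{\mathcal S}f^2$ on group $j$. For each large group, that covariance is $\frac14\operatorname{Var}(f^2)>0$. The rank is as claimed.

**Assumption 4.** Rescaling $f$ group by group makes the eigenvalues of $\bar B$ distinct in this example. Hence the spectrum is generically simple.

For $N>d$, the function $\phi(\cdot)^\top u$ is generically nonconstant for every $u\in\mathbb C^d\setminus\{0\}$. Then $\theta^*\neq0$ implies $\sigma^2>0$ and $\Gamma\succ0$. Finally, $P\hat B(s,s')$ depends only on $s$. So the conditional variance of $h^\top\Delta_ku$ given $(s_{k-1},s_k)$ is
$$\gamma^2|h^\top\phi(s_k)|^2\operatorname{Var}\big(\phi(s_k')^\top u\mid s_k\big).$$
For $h\ne0$, this is positive for at least one value of $s_k$. ∎

### B.7 Proof of Unbounded Improvement (Proposition 5.6)

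A state consists of a regime $i\in\{1,2\}$ and a sign. Its feature is that sign times $f_i$, where $f_1=1/2$ and $f_2=\varsigma/2$ for a small $\varsigma\in(0,1)$. At each transition the sign is redrawn uniformly. With probability $\varepsilon$ the regime is redrawn from the law $(\varsigma^2,1-\varsigma^2)$, and otherwise it is kept. Take $r=\phi$.

Then $P^{\mathcal S}\phi=0$, so the problem is realizable with $\theta^*=1$. We have
$$B(x)=\phi(s)^2-\gamma\phi(s)\phi(s'),\qquad\xi(x)=\gamma\phi(s)\phi(s').$$
Write $f=|\phi|$. As $\varepsilon\to0$, we have $\sigma^2\to\gamma^2f^2$, and hence
$$V_{\rm eff}\to\gamma^2,\qquad V_{\rm PR}\to\gamma^2\frac{\mathbb Ef^4}{(\mathbb Ef^2)^2}\ge\frac{\gamma^2}{4\varsigma^2}.$$

Given the path $(s_t)$, the factors $1-\alpha B_t$ are independent, and
$$\mathbb E\big[|1-\alpha B_t|^2\mid s_t\big]\le1-f(s_t)^2\big(2\operatorname{Re}\alpha-|\alpha|^2/2\big).$$
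So the series for $Q_1^\alpha$ converges in $L^2$, locally uniformly on the disc $|\alpha-2|<2$ and uniformly in $\varepsilon\in[0,1]$. In particular $X(\alpha)$ is analytic on this disc. By the identity theorem, any variable orthogonal to $\mathcal X$ is orthogonal to $X(\alpha)$ for all $\alpha\in(0,1]$. Thus $X(\alpha)\in\mathcal X$ for these $\alpha$, and (B.13) gives
$$V_\infty\le\mathbb E[(Q_1^\alpha\xi_0)^2].$$

For fixed $\alpha$, the right side is continuous at $\varepsilon=0$ by the uniform convergence. At $\varepsilon=0$ the regime never changes. Given the regime, the $B_t$ are i.i.d. with mean $f^2$ and second moment $(1+\gamma^2)f^4$, and $\xi_0^2=\gamma^2f^4$. Taking first and second moments in (A.1) gives
$$\mathbb E[(Q_1^\alpha\xi_0)^2]=\gamma^2\,\mathbb E\Big[\frac{2-\alpha f^2}{2-\alpha(1+\gamma^2)f^2}\Big]\le\gamma^2(1+\alpha).$$
Choose $\alpha=\eta/2$, then $\varsigma$ with $4\varsigma^2<\eta$, and finally a sufficiently small $\varepsilon>0$. ∎
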